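# Newton and Safeguarded Newton Methods on the Yu–Teo–Zhang–Bai Exact Penalty Function Can Converge to a Constrained Local Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Teo, Zhang and Bai introduced an exact penalty function for continuous inequality constrained problems, with exponents $\gamma>\alpha>0$ and $\beta>2$. We show that no choice of these exponents makes it both exact and safe to minimize by Newton's method on all convex problems with a strictly feasible point. Exactness on this class requires $\alpha\ge2\beta$. For all such exponents, we construct a strictly convex quadratic problem with one linear continuous constraint whose penalty function is exact and has no spurious stationary point. Nevertheless, from an open set of starting points, Newton's method with backtracking takes only unit steps and converges to a strict local maximizer of the constrained problem. A second problem has the same effect on every bounded, uniformly positive definite modification of the Hessian. Neither failure is possible with finitely many linearly independent linear constraints. A third problem gives convergence to a non-optimal point under exact or accurate line searches.

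## 1 Introduction

Design specifications that must hold over a range of times or frequencies lead to problems of the form

$$\min\ f(x) \tag{1.1a}$$

$$\text{subject to}\quad \phi_j(x,\omega)\le0,\quad \forall\,\omega\in\Omega,\ j=1,\dots,m, \tag{1.1b}$$

where $x\in\mathbb R^n$ and $\Omega$ is a compact interval. We call this Problem (P).

In [13], smoothed integrals of the constraint violations are added to the objective. In [6], an exact penalty function for finitely many constraints is obtained by introducing one extra variable $\epsilon$. The two ideas are combined in [15]. The resulting function is continuously differentiable for $\epsilon>0$, and it is minimized jointly in $(x,\epsilon)$ by a general purpose solver. A related function is studied in [8], and necessary and sufficient conditions for exactness of penalties of this kind are given in [4, 5].

These results locate the minimizers of the penalty function, but they do not say whether a solver will find them. The minimizers lie on the boundary $\epsilon=0$, where the function is singular. The computations in [15] already raise this question. In its Example 3, the run ends with $\epsilon=10^{-9}$ at $(0.7116,0.7026)$, whereas the solution is $(1/\sqrt2,1/\sqrt2)$.

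False convergence is known in other settings. In [14], a class of interior point methods is shown to fail on a well posed problem. In [2], convergence of Newton iterations to singular non-stationary points is analyzed. In [7, 9, 10], smooth functions are constructed on which Newton's method with a line search fails. For a $C^2$ function, however, a convergent sequence of unit Newton steps has a stationary limit. False convergence is also excluded by backtracking with a bounded modification that makes the Hessian uniformly positive definite [12, Section 3.4].

In this paper, we show that both protections are lost for the penalty function of [15], whenever its exponents allow it to be exact on all strictly feasible convex problems. The failures occur on convex problems satisfying the constraint qualification of [15], and they attract open sets of starting points. The reason is that the decrease of the term $\sigma\epsilon^\beta$ hides the behavior of $x$ from the line search. A continuous constraint can then hold the rescaled iterates in a trapping region. Iterates that are periodic after rescaling are used in [9, 11], and cyclic constructions for piecewise linear Newton iterations appear in [1]. We borrow both ideas.

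Section 2 states the main theorem and analyzes the Newton step. Section 3 gives the examples that prove the theorem. Section 4 contains concluding comments.

## 2 Exact penalty function and Newton-type methods

For $\epsilon>0$, the penalty function of [15] is

$$f_\sigma(x,\epsilon)=f(x)+\epsilon^{-\alpha}\Delta(x,\epsilon)+\sigma\epsilon^\beta,\qquad 
\Delta(x,\epsilon)=\sum_{j=1}^m\int_\Omega\big[\max\{0,\phi_j(x,\omega)-\epsilon^\gamma W_j\}\big]^2d\omega, \tag{2.1}$$

where $\sigma>0$ and $W_j\in(0,1)$. At $\epsilon=0$, it equals $f(x)$ for feasible $x$ and $+\infty$ otherwise. We assume throughout that

$$\gamma>\alpha>0,\qquad \beta>2,$$

as required by the exactness theorem [15, Theorem 2.6].

Problem (P) is called *regular* if the following conditions hold.

(R1) $f$ is a strictly convex quadratic function.

(R2) Each $\phi_j$ is affine in $x$ and polynomial in $\omega$, and some point satisfies (1.1b) strictly.

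(R3) For each $\omega$, the gradients $\nabla_x\phi_j$, $j=1,\dots,m$, are linearly independent.

A regular problem has a unique solution $x^*$, which is its only KKT point. It satisfies assumptions (A1)–(A3) of [15], and (R3) is the constraint qualification of that paper.

We call $f_\sigma$ *exact* if it has no stationary point with $\epsilon>0$. Since $f_\sigma$ is lower semicontinuous and coercive, $(x^*,0)$ is then its global minimizer and its only local minimizer with finite value.

Consider the iteration

$$(x^{k+1},\epsilon_{k+1})=(x^k,\epsilon_k)+t_kp^k,\qquad \big(\nabla^2f_\sigma(x^k,\epsilon_k)+E_k\big)p^k=-\nabla f_\sigma(x^k,\epsilon_k), \tag{2.2}$$

in the region $\epsilon>0$. *Newton's method* has $E_k=0$. A *safeguarded Newton method* may use any symmetric matrices satisfying, for a fixed $M\ge1$,

$$\|E_k\|\le M,\qquad \nabla^2f_\sigma(x^k,\epsilon_k)+E_k\succeq M^{-1}I. \tag{2.3}$$

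Write $h(t)=f_\sigma((x^k,\epsilon_k)+tp^k)$, and fix $0<c_1\le\frac12$ and $c_1<c_2<1$. The Armijo and strong curvature conditions are

$$h(t)\le h(0)+c_1th'(0), \tag{2.4a}$$

$$|h'(t)|\le c_2|h'(0)|. \tag{2.4b}$$

We treat four methods.

(M1) Newton's method, backtracking from $t=1$ until (2.4a) holds.

(M2) Newton's method, with any search that enforces (2.4a)–(2.4b) and returns $t=1$ whenever it is acceptable.

(M3) Newton's method, with exact minimization of $h$.

(M4) Any safeguarded Newton method, backtracking from $t=1$ until (2.4a) holds.

**Theorem 2.1.** *Let $\gamma>\alpha>0$ and $\beta>2$.*

*(i) If $\alpha<2\beta$, there is a regular problem for which $f_\sigma$ is not exact for any $\sigma$.*

*(ii) If $\alpha\ge2\beta$, then for each of (M1)–(M4), with any values of its constants, there is a regular problem with $n\le4$ having the following properties. The function $f_\sigma$ is exact for all large $\sigma$. For every $\sigma>0$, there is a nonempty open set of starting points from which the method is well defined, meets only positive definite Hessians, and converges to $(0,0)$. The point $x=0$ is feasible but is not a KKT point.*

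*(iii) For (M1), for (M4), and for (M2) with $c_2\ge1/e$, the problem in (ii) can be chosen with $m=1$, so that all steps are unit steps and $x=0$ is a strict local maximizer of $f$ on the feasible set.*

Part (i) is elementary, and we claim no novelty for it. It reflects the known weakness of integral penalties at isolated active points; see [3] and the reduction in [5]. Our contribution is (ii) and (iii).

### 2.1 Convergence analysis

In this subsection, let $\alpha>\beta$ and

$$f(x)=\tfrac12x^TQx-b^Tx+\text{const},\qquad \phi_j(x,\omega)=a_j(\omega)^Tx,$$

with $Q\succ0$ and polynomial $a_j$. Assume that some vector $\xi$ satisfies $a_j(\omega)^T\xi=W_j$ for all $j$ and $\omega$. Define

$$z=x-\epsilon^\gamma\xi,\qquad y=\epsilon^{-\alpha}z,\qquad H=H(y)=2\sum_j\int_{\{\omega:\,a_j(\omega)^Ty>0\}}a_j(\omega)a_j(\omega)^Td\omega .$$

Then $\Delta=\frac12z^THz$, and its gradient in $z$ is $Hz$. Let $Y$ be the open cone of those $y$ for which no polynomial $a_j(\cdot)^Ty$ vanishes identically. On $Y$, the function $\Delta$ is $C^2$ in $z$ with Hessian $H$.

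Write a direction as $p=(d,\epsilon\eta)$, and put

$$\lambda=Hy,\qquad A=\tfrac12\epsilon^\alpha\lambda^Ty,\qquad B=\sigma\epsilon^\beta,\qquad r=\alpha y+\gamma\epsilon^{\gamma-\alpha}\xi,\qquad s=d-\epsilon^\alpha\eta r .$$

Thus $f_\sigma=f+A+B$. Along $p$, we have

$$\epsilon(t)=\epsilon(1+t\eta),\qquad z(t)=z+td-\epsilon^\gamma\big((1+t\eta)^\gamma-1\big)\xi . \tag{2.5}$$

Differentiating and using $z'(0)=s+\alpha\eta z$, we obtain

$$\nabla f_\sigma^Tp=\nabla f(x)^Td+\lambda^Ts+(\beta B+\alpha A)\eta, \tag{2.6}$$

$$p^T\nabla^2f_\sigma\,p=d^TQd+\epsilon^{-\alpha}s^THs+D\eta^2, \tag{2.7}$$

where

$$D=\beta(\beta-1)B-\alpha(\alpha-1)A-\gamma(\gamma-1)\epsilon^\gamma\lambda^T\xi .$$

In particular, the Hessian is positive definite when $D>0$.

The linear system in (2.2) says that the quadratic model is stationary in $d$ and $\eta$. With

$$\mu=\lambda+\epsilon^{-\alpha}Hs=H(y+\epsilon^{-\alpha}d-\eta r),$$

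it becomes

$$\nabla f(x)+Qd+\mu+(Ep)_x=0, \tag{2.8a}$$

$$D\eta+\beta B+\alpha A-\epsilon^\alpha\mu^Tr+\epsilon(Ep)_\epsilon=0. \tag{2.8b}$$

We mark values at the next iterate by a superscript $+$, and set

$$\rho=\frac{\beta-2}{\beta-1},\qquad \kappa=\frac{\alpha}{\beta-1}.$$

Note that $\rho^{\beta-1}<1/e$.

**Lemma 2.2.** *Fix $\sigma$ and $M$, and let $U\subset Y$ be a compact set on which $H$ is positive definite. For $y\in U$ and small $\epsilon$, the Hessian of $f_\sigma$ is positive definite. The unit step has the following properties, uniformly as $\epsilon\to0$.*

*(a) If $E=0$, then*

$$\epsilon^+=(\rho+o(1))\epsilon,\qquad y^+=\rho^{-\alpha}\big(H(y)^{-1}b-\kappa y\big)+o(1).$$

*The step satisfies (2.4a). It also satisfies (2.4b) if $c_2>\rho^{\beta-1}$.*

*(b) If $\alpha>2\beta-2$ and $E$ satisfies (2.3), then $-\eta$ lies between two positive constant multiples of $\epsilon^{\beta-2}$, and*

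$$y^+=H(y)^{-1}b+o(1).$$

*The step satisfies (2.4a).*

*Proof.* Since $y$ is bounded, $A=O(\epsilon^\alpha)=o(B)$. Hence $D=\beta(\beta-1)B+O(\epsilon^\alpha)>0$. Equation (2.8a) reads

$$\big(H+\epsilon^\alpha(Q+E_{xx})\big)\epsilon^{-\alpha}d=-\nabla f(x)-Hy+\eta(Hr-\epsilon E_{x\epsilon}).$$

Here $\nabla f(x)=-b+o(1)$ and $r=\alpha y+o(1)$. Therefore

$$\epsilon^{-\alpha}d=H^{-1}b-y+\alpha\eta y+o(1+|\eta|),\qquad \mu=O(1+|\eta|). \tag{2.9}$$

Substitution in (2.8b) gives

$$\big(\beta(\beta-1)B+\epsilon^2E_{\epsilon\epsilon}+O(\epsilon^\alpha)\big)\eta=-\beta B+O(\epsilon^\alpha). \tag{2.10}$$

In case (a), it follows that $\eta=-1/(\beta-1)+o(1)$. In case (b), formula (2.7) with $d=0$ and $\eta=1/\epsilon$ shows that $\partial_\epsilon^2f_\sigma=o(1)$. Hence (2.3) forces $M^{-1}-o(1)\le E_{\epsilon\epsilon}\le M$. Since $B=o(\epsilon^2)$, equation (2.10) gives the stated size of $\eta$. In both cases, the formula for $y^+$ follows from (2.5) and (2.9).

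Now $d=O(\epsilon^\alpha)$ and $y^+$ is bounded. Applying (2.6) at both ends of the step, we get

$$h(1)-h(0)=B\big((1+\eta)^\beta-1\big)+O(\epsilon^\alpha),$$

$$h'(t)=\beta B\eta(1+t\eta)^{\beta-1}+O(\epsilon^\alpha),\qquad t=0,1.$$

In case (a), these give $h'(1)/h'(0)\to\rho^{\beta-1}$ and

$$\frac{h(1)-h(0)}{h'(0)}\to\frac{(\beta-1)(1-\rho^\beta)}{\beta}>\frac12 .$$

The last inequality is Taylor's bound $(1-u)^\beta<1-\beta u+\frac12\beta(\beta-1)u^2$ at $u=1/(\beta-1)$.

In case (b), $B|\eta|$ has order $\epsilon^{2\beta-2}$, which dominates $\epsilon^\alpha$. Since $\eta\to0$, we have $(h(1)-h(0))/h'(0)\to1$. □

The line search thus accepts the unit step whatever it does to $x$. For ordinary constraints satisfying (R3), this cannot produce a false limit.

**Theorem 2.3.** *Let $\alpha>\beta$, and let Problem (P) be regular with constraints that do not depend on $\omega$. Suppose that (2.2), with unit steps and bounded $E_k$, converges to $(\bar x,0)$ with $\bar x$ feasible. Then $\bar x=x^*$.*

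*Proof.* By (R3), a translation puts the constraints in the form $a_j^Tx\le0$, and the vector $\xi$ exists. We have $\mu=\sum_j\mu_ja_j$, where

$$\mu_j=2|\Omega|\,a_j^T(y+\epsilon^{-\alpha}d-\eta r)\quad\text{if }a_j^Tz>0,$$

and $\mu_j=0$ otherwise. Since $p^k\to0$, equation (2.8a) and (R3) show that the $\mu_j$ converge to limits satisfying $\nabla f(\bar x)+\sum_j\bar\mu_ja_j=0$. Also, $\bar\mu_j=0$ if $a_j^T\bar x<0$.

Suppose that $\bar\mu_j<0$. At every late iterate, we then have $\mu_j<0$ and $a_j^Tz>0$. By (2.5) and $(1+\eta)^\gamma\ge1+\gamma\eta$,

$$0<a_j^Tz^+\le\frac{\epsilon^\alpha\mu_j}{2|\Omega|}+\alpha\eta\,a_j^Tz .$$

So $\eta>0$ at every late iterate, which contradicts $\epsilon_k\to0$. Thus $\bar x$ is a KKT point. □

For a continuous constraint, the maps in Lemma 2.2 can have trapping regions. Let $\mathbf 1=(1,\dots,1)^T$ and $\Pi=\{a\in\mathbb R^n:a^T\mathbf 1=-1\}$.

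**Lemma 2.4.** *Let either $n=4$ and $K=0$, or $n=3$ and $K>2$. There are an interval $\Omega$, a polynomial curve $a:\Omega\to\Pi$, and a nonempty compact set $U\subset Y$ with the following properties for the single constraint $a(\omega)^Tx\le0$.*

*(a) $H$ is positive definite on $U$, and the map $\Psi(y)=H(y)^{-1}\mathbf 1-Ky$ sends $U$ into its interior.*

*(b) Every feasible $x\ne0$ satisfies $\mathbf 1^Tx>0$.*

*Proof.* Number the coordinates $0,\dots,n-1$ modulo $n$, and let $S$ be the cyclic shift, $Se_i=e_{i+1}$. For a measure $\nu$ on $\Pi$, put

$$H_\nu(y)=\int_{\{a^Ty>0\}}aa^Td\nu(a),\qquad \Psi_\nu(y)=H_\nu(y)^{-1}\mathbf 1-Ky .$$

We first construct an $S$-invariant measure, made of finitely many atoms and uniform measures on segments, with three properties.

1. For $y$ near $e_0$, we have $\nu\{a^Ty=0\}=0$, and $H_\nu$ is $C^1$ and positive definite.
2. $\Psi_\nu(e_0)=e_1$, and $S^{-1}\Psi_\nu'(e_0)$ has spectral radius less than 1.
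3. The shifts of some atom form a basis of $\mathbb R^n$.

*The case $n=4$, $K=0$.* Let

$$v_1=(5,2,-1,-7),\qquad v_2=(2,-1,-1,-1),\qquad v_3=(2,-1,-1,-49).$$

Give the points $v_1,v_2,v_3/49\in\Pi$ the masses $2/12$, $1/12$ and $49^2/12$, and do the same for their shifts. No atom has a zero coordinate. Those with positive zeroth coordinate are the three listed points and $v_4=S^{-1}v_1=(2,-1,-7,5)$. Hence, near $e_0$,

$$12H_\nu=2v_1v_1^T+2v_4v_4^T+v_2v_2^T+v_3v_3^T .$$

The span of these four vectors contains $e_3$ (use $v_2-v_3$), and then $e_2$ (use $v_2-v_4$). It is all of $\mathbb R^4$ because $(5,2)$ and $(2,-1)$ are independent. So $H_\nu$ is positive definite. Moreover,

$$12H_\nu e_1=4v_1-2v_4-v_2-v_3=12\cdot\mathbf 1 .$$

Thus $\Psi_\nu\equiv e_1$ near $e_0$. Finally, the shifts $3e_i-\mathbf 1$ of $v_2$ form a basis.

*The case $n=3$, $K>2$.* The term $-Ky$ is now expanding, and we offset it by the variation of $H_\nu$. Consider the independent vectors

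$$\bar v_1=(1,-2,0),\qquad \bar v_2=(0,-1,0),\qquad \bar v_3=(0,-\tfrac12,-\tfrac12)$$

in $\Pi$. For small $\zeta>0$, place masses $w_j$, to be determined, at

$$v_j=\bar v_j+\zeta(1,0,-1),\qquad j=1,2,3.$$

For $j=2,3$, put $u_j=\bar v_j+\zeta(0,1,-1)$, and place the measure $\pi_j\,d\tau$ on the segment

$$u_j+\tau(1,-1,0),\quad |\tau|\le\zeta,\qquad\text{where }\pi_2=2K,\ \pi_3=8K .$$

Add all shifted copies. The last two coordinates of the unshifted atoms and segments are negative, so the shifted copies contribute nothing to $H_\nu$ near $e_0$. Each $v_j$ has positive zeroth coordinate. Therefore

$$H_\nu(e_0)=\sum_{j=1}^3w_jv_jv_j^T+O(\zeta),$$

where the last term does not depend on $w$.

The equation $\Psi_\nu(e_0)=e_1$ is $H_\nu(e_0)(Ke_0+e_1)=\mathbf 1$, a linear system for $w$. At $\zeta=0$, it reads

$$(K-2)w_1\bar v_1-w_2\bar v_2-\tfrac12w_3\bar v_3=\mathbf 1 .$$

This system is nonsingular, with the positive solution $\bar w=(1/(K-2),\,2,\,4)$. For small $\zeta$, the system therefore has a positive solution $w$ near $\bar w$, which we adopt. As $\zeta\to0$,

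$$H_\nu(e_0)\to\bar H=\sum_j\bar w_j\bar v_j\bar v_j^T\succ0 .$$

For $y$ near $e_0$, the part of the $j$th segment on which $a^Ty>0$ is given by $\tau>-u_j^Ty/(y_0-y_1)$. This proves property 1 and gives

$$H_\nu'(e_0)[\dot y]=\sum_{j=2,3}\pi_j(u_j^T\dot y)\,u_ju_j^T .$$

Since $H_\nu(e_0)^{-1}\mathbf 1=Ke_0+e_1$ and $u_j^Te_0=0$, we obtain

$$\Psi_\nu'(e_0)=-KI-H_\nu(e_0)^{-1}\sum_{j=2,3}\pi_j(u_j^Te_1)\,u_ju_j^T .$$

Our choice of $\pi_j$ gives $-\pi_ju_j^Te_1\to K\bar w_j$. Using $\bar He_0=\bar w_1\bar v_1$, we find

$$\Psi_\nu'(e_0)\to-K\bar H^{-1}\bar w_1\bar v_1\bar v_1^T=-Ke_0\bar v_1^T .$$

Hence $S^{-1}\Psi_\nu'(e_0)\to-Ke_2\bar v_1^T$. This matrix is nilpotent because $\bar v_1^Te_2=0$, so property 2 holds for small $\zeta$. Property 3 holds because $v_2$ is close to $-e_1$.

*Passage to a polynomial curve.* By property 2, the map $S^{-1}\Psi_\nu$ fixes $e_0$ and is a contraction near it in a suitable norm. So it sends a small closed ball $U_0$ about $e_0$ into its interior. As $\Psi_\nu$ commutes with $S$, it sends $U=\bigcup_iS^iU_0$ into the interior of $U$.

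The measure $\nu$ is the image of $2\,d\omega$ on $\Omega=[0,\nu(\Pi)/2]$ under a piecewise affine map $a^0:\Omega\to\Pi$ with finitely many jumps. The Bernstein polynomials $a^N$ of $a^0$ take values in $\Pi$, are uniformly bounded, and converge to $a^0$ at its points of continuity. Let $H_N$ be the matrix function associated with $a^N$.

If $y^N\to y\in U$, then property 1 and dominated convergence give $H_N(y^N)\to H_\nu(y)$. Hence $H_N\to H_\nu$ uniformly on $U$, and (a) holds for large $N$. Also $U\subset Y$, because $H_N(y)\ne0$ on $U$.

The basis in property 3 has sum $-\mathbf 1$, and $a^N$ passes arbitrarily close to its members. For large $N$, the vector $-\mathbf 1$ is therefore a strictly positive combination of a basis contained in $a^N(\Omega)$. This implies (b). □

## 3 Examples and proof of the main theorem

**Example 1.** Let $\alpha<2\beta$, and consider the regular problem

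$$\min\ \tfrac12(x-1)^2\quad\text{subject to}\quad x-\omega\le0,\quad\forall\,\omega\in[0,1].$$

Its solution is $x^*=0$, and $\Delta\le x^3/3$ for $x>0$. Choose $q$ with $\alpha/2<q<\beta$. For every $\sigma$ and all small $\epsilon$,

$$f_\sigma(\epsilon^q,\epsilon)-f(0)\le-\epsilon^q+\tfrac12\epsilon^{2q}+\tfrac13\epsilon^{3q-\alpha}+\sigma\epsilon^\beta<0 .$$

So $(x^*,0)$ is not even a local minimizer of $f_\sigma$.

**Example 2.** With a curve $a$ from Lemma 2.4, consider

$$\min\ \tfrac12\|x-\mathbf 1\|^2\quad\text{subject to}\quad a(\omega)^Tx\le0,\quad\forall\,\omega\in\Omega. \tag{3.1}$$

Since $a(\omega)^T\mathbf 1=-1$, this problem is regular and its solution $x^*=\mathbf 1$ is strictly feasible. For fixed $\epsilon>0$, the strictly convex function $f_\sigma(\cdot,\epsilon)$ is stationary only at $\mathbf 1$, where $\partial_\epsilon f_\sigma=\sigma\beta\epsilon^{\beta-1}>0$. Thus $f_\sigma$ is exact for every $\sigma>0$.

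By Lemma 2.4(b) and compactness, $\mathbf 1^Tx$ is at least a positive multiple of $\|x\|$ on the feasible cone. So the origin is a strict local maximizer of $f$ on the feasible set.

**Theorem 3.1.** *In each of the following cases, the curve in (3.1) can be chosen so that, for every $\sigma>0$, there is a nonempty open set of starting points from which the method meets only positive definite Hessians, takes only unit steps, and converges to $(0,0)$.*

*(a) $n=3$, $\alpha>\beta$, and the method is (M1), or (M2) with $c_2>\rho^{\beta-1}$.*

*(b) $n=4$, $\alpha>2\beta-2$, and the method is (M4). Here one curve serves for all such exponents. The open set may depend on $M$, but not on the choice of the $E_k$.*

*Proof.* Section 2.1 applies with $Q=I$, $b=\mathbf 1$ and $\xi=-W_1\mathbf 1$.

For (a), take $K=\kappa\rho^{-\alpha}$. Then $K>\rho^{-(\beta-1)}>e>2$. Take the curve of Lemma 2.4 and stretch its parameter interval by the factor $\rho^{-\alpha}$. This multiplies $H$ by $\rho^{-\alpha}$. Lemma 2.2(a) then gives $y^+=\Psi(y)+o(1)$, where $\Psi$ is the map of Lemma 2.4 before stretching.

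For (b), take $K=0$. Lemma 2.2(b) again gives $y^+=\Psi(y)+o(1)$.

The compact set $\Psi(U)$ has positive distance from the complement of $U$. So there is $\bar\epsilon>0$ such that, whenever $y\in U$ and $\epsilon<\bar\epsilon$, the unit step is accepted, $y^+\in U$, and $0<\epsilon^+<\epsilon$. By induction, this holds at every iterate of a run that starts in the open set

$$\{(x,\epsilon):\ 0<\epsilon<\bar\epsilon,\ \epsilon^{-\alpha}(x-\epsilon^\gamma\xi)\in\operatorname{int}U\}.$$

In case (a), $\epsilon_k$ decreases geometrically. In case (b), $\epsilon_{k+1}\le\epsilon_k-C\epsilon_k^{\beta-1}$ for some $C>0$. In both cases, $\epsilon_k\to0$ and $x^k=O(\epsilon_k^\alpha)\to0$. □

**Example 3.** It remains to treat line searches accurate enough to reject the unit step. Let $\alpha\ge2\beta$, $\delta=1/(50\alpha)$ and $\Omega=[0,\frac12]$, and consider

$$\min\ \tfrac12x^TQx-b^Tx\quad\text{subject to}\quad x_1\le0,\ x_2\le0,\qquad Q=\begin{pmatrix}5\delta&-2\\-2&1/\delta\end{pmatrix},\quad b=\begin{pmatrix}-\delta\\1\end{pmatrix}. \tag{3.2}$$

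The problem is regular. Its solution is $x^*=(-\frac15,0)$, where $\nabla f=(0,-\frac35)$. Section 2.1 applies with $\xi=(W_1,W_2)$. The matrix $H$ is the projection onto the coordinates with $y_j>0$, and $\lambda_j=\max\{0,y_j\}$.

**Theorem 3.2.** *Let $\alpha\ge2\beta$. For (3.2), the function $f_\sigma$ is exact for all large $\sigma$. Let $c_2\le\rho^{\beta-1}$. For every $\sigma>0$, there is a nonempty open set of starting points from which Newton's method, with any steps satisfying (2.4b), meets only positive definite Hessians and converges to $(0,0)$. Methods (M2) and (M3) are well defined from these points and produce such steps.*

*Proof.* At a stationary point with $\epsilon>0$, we have $\lambda=b-Qx$ and

$$\lambda^Tx=\epsilon^\alpha\|\lambda\|^2+\epsilon^\gamma\lambda^T\xi\ge0 .$$

Hence $x^TQx\le b^Tx$, so $x$ and $\lambda$ are bounded independently of $\sigma$ and $\epsilon$. It follows that $\lambda^Tx\le C\min\{1,\epsilon^\alpha\}\le C\epsilon^\beta$. Then

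$$0=\epsilon\,\partial_\epsilon f_\sigma=\beta B-\tfrac\alpha2\epsilon^\alpha\|\lambda\|^2-\gamma\epsilon^\gamma\lambda^T\xi\ge(\sigma\beta-\gamma C)\epsilon^\beta .$$

This is impossible for large $\sigma$, which proves exactness.

Now fix $\sigma$. We show that the iterates cycle through the sets

$$R_0=\{y_2\le y_1<0,\ y_2\le-0.1\},\qquad R_1=\{1.2\delta\le y_1\le2.8\delta,\ y_2<0\},$$

$$R_2=\{\delta\le y_1\le3\delta,\ 0.6\le y_2\le1.4\}.$$

All estimates below are uniform on these sets as $(z,\epsilon)\to0$.

*The direction.* The vectors $\lambda$ and $Hr$ are bounded, and $A=O(\epsilon^\alpha)$. Hence $D=\beta(\beta-1)B(1+o(1))>0$. Equation (2.8a) is

$$(Q+\epsilon^{-\alpha}H)d=-\nabla f(x)-\lambda+\eta Hr .$$

So $d$ and $\mu=-\nabla f(x)-Qd$ are $O(1+|\eta|)$. Since $\mu^Tr=\mu^THr$, equation (2.8b) gives $\eta=-1/(\beta-1)+o(1)$.

By the definition of $\mu$, we have $\mu_j=0$ if $y_j<0$, and

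$$d_j=\epsilon^\alpha\big(\mu_j-(1+\kappa)y_j+o(1)\big)\qquad\text{if }y_j>0. \tag{3.3}$$

Solving $Qd+\mu=b+o(1)$ gives the following values, up to $o(1)$.

| Set | $d$ | $\mu$ |
|---|---|---|
| $R_0$ | $(1,3\delta)$ | $(0,0)$ |
| $R_1$ | $(0,\delta)$ | $(\delta,0)$ |
| $R_2$ | $(0,0)$ | $(-\delta,1)$ |

*The search line.* We have $\epsilon(t)>0$ for $0\le t<T$, where $T=-1/\eta=\beta-1+o(1)>1$. By (2.5), $z'(t)=d+O(\epsilon^\gamma)$. With $\lambda_j(t)=\epsilon(t)^{-\alpha}\max\{0,z_j(t)\}$,

$$h'(t)=\nabla f(x+td)^Td+\sum_{j=1}^2\lambda_j(t)\Big[z_j'(t)+\frac{\alpha z_j(t)}{2(T-t)}\Big]-\frac{\beta B}{T}\Big(1-\frac tT\Big)^{\beta-1}. \tag{3.4}$$

If $y_j>0$, the table gives $\mu_j\le\frac53y_j+o(1)$. Since $\kappa>2$ and $y_j\ge\delta$, formula (3.3) yields

$$z_j(t)\le\big(1-\tfrac43t\big)z_j,\qquad 0\le t\le T. \tag{3.5}$$

For such $j$, the function $\lambda_j(t)$ vanishes for $t\ge\frac34$ and is bounded for $t\le\frac34$. Its term in (3.4) is therefore $O(\epsilon^\alpha)$.

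Let $t$ satisfy (2.4b), and recall that $c_2<1/e<0.37$.

*From $R_0$ to $R_1$.* Here $h'(0)=-2\delta+o(1)$. The first term of (3.4) increases with $t$, both terms of the sum are nonnegative, and the last term is $o(1)$. Thus (2.4b) gives

$$\lambda_1(t)\le2\delta(1+c_2)+o(1)<2.8\delta .$$

Consequently,

$$t\le(1+o(1))\big(|z_1|+2.8\delta\epsilon^\alpha\big)\le2|z_2|=o(1),\qquad z_2(t)\le z_2+4\delta t<0 .$$

Now $h'(t)=\lambda_1(t)-2\delta+o(1)$, so (2.4b) also gives $\lambda_1(t)>1.2\delta$. The new point lies in $R_1$, and $\|z^+\|=O(\|z\|)$.

*From $R_1$ to $R_2$.* Here $h'(0)=-\delta+o(1)$ and $z_2'(t)=\delta+o(1)$. In the same way, (2.4b) gives $\lambda_2(t)<1.4$. Hence $t=O(|z_2|+\epsilon^\alpha)=o(1)$. Then $h'(t)=\delta(\lambda_2(t)-1)+o(1)$, so $\lambda_2(t)>0.6$. Also, $y_1^+=y_1+o(1)$ by (3.3). The new point lies in $R_2$.

*From $R_2$ to $R_0$.* Here $d=O(\epsilon^\alpha)=o(B)$, so

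$$h'(t)=-\frac{\beta B}{T}\Big[\Big(1-\frac tT\Big)^{\beta-1}+o(1)\Big].$$

Since $c_2\le\rho^{\beta-1}$, condition (2.4b) forces $1-t/T\le\rho+o(1)$. Thus $\epsilon^+\le(\rho+o(1))\epsilon$ and $t\ge0.9$. By (3.5), $z_1^+<0$ and $z_2^+\le-0.12\epsilon^\alpha$. By (3.3),

$$|z_1^+|\le\big(4(\beta-1)+3\alpha+o(1)\big)\delta\epsilon^\alpha\le5\alpha\delta\epsilon^\alpha=0.1\epsilon^\alpha .$$

The new point lies in $R_0$, and $z^+=O(\epsilon^\alpha)$.

*Convergence.* Start with $y$ in the interior of $R_2$ and $\epsilon$ small. Throughout each cycle, $z=O(\tilde\epsilon^\alpha)$, where $\tilde\epsilon$ is the value of $\epsilon$ at the latest visit to $R_2$. The estimates therefore remain valid. Each cycle reduces $\epsilon$ by at least a fixed factor, so the iterates converge to $(0,0)$.

*Existence of steps.* In $R_0$ and $R_1$, the point $x+Td$ is infeasible, so $h(t)\to+\infty$ as $t\to T$. In $R_2$, that point is feasible, $h$ is continuous on $[0,T]$, and

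$$\lim_{t\to T}h'(t)=\epsilon^\alpha\big[(1+\kappa)(y_2-\delta y_1)-1-\delta^2+o(1)\big]>0 .$$

In all cases $h'(0)<0$. So $h$ attains its minimum, and does so only in $(0,T)$, where minimizers satisfy (2.4b). The first $t$ with $h'(t)=c_2h'(0)$ satisfies both (2.4a) and (2.4b). □

*Proof of Theorem 2.1.* Example 1 proves (i). Let $\alpha\ge2\beta$. Theorem 3.1 covers (M1), (M4), and (M2) with $c_2>\rho^{\beta-1}$. Since $\rho^{\beta-1}<1/e$, it also proves (iii). Theorem 3.2 covers (M3) and the remaining cases of (M2). □

**Remark 1.** *The trapping sets do not depend on $\sigma$, and all estimates are uniform for $\sigma$ in a compact subset of $(0,\infty)$. The false convergence therefore persists if $\sigma$ is changed between iterations within such a set, for example the range $[10,10^8]$ used in [15].*

**Remark 2.** *For (M1)–(M3), the initial value of $\epsilon$ need not be small. For $\tau>0$, the function $\tau^{-\beta}f_\sigma(x,\tau\epsilon)$ is again of the form (2.1). It corresponds to the objective $\tau^{-\beta}f$, the constraints $\tau^{-\gamma}\phi_j$, and an index interval stretched by $\tau^{2\gamma-\alpha-\beta}$. These three methods are invariant under this rescaling. So the examples can be scaled to fail from the value $\epsilon=0.1$ prescribed in [15].*

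**Remark 3.** *Imposing a positive lower bound on $\epsilon$ removes the singularity, but it also removes exactness. At a feasible $x$ with $\epsilon>0$, we have $\nabla_xf_\sigma=\nabla f(x)$. Hence the restricted problem cannot return $x^*$ as a minimizer unless $\nabla f(x^*)=0$.*

## 4 Conclusions

Within the range $\gamma>\alpha>0$, $\beta>2$, the exactness result of [15] cannot be strengthened to a global convergence guarantee for any of (M1)–(M4), even on regular convex problems. If $\alpha<2\beta$, exactness itself can fail. If $\alpha\ge2\beta$, the penalty function can be exact and free of spurious stationary points while the iterates converge, from an open set, to a non-optimal feasible point. With unit steps, this can happen for a single continuous constraint, but not for finitely many linearly independent linear constraints.

The results assume exact arithmetic and exact integration, and they give no estimate of the size of the attracting sets. They do not cover $\gamma\le\alpha$ or quasi-Newton updates. In particular, we do not claim that the same mechanism caused the numerical discrepancy noted in Section 1.

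## References

[1] I. Ben Gharbia and J. C. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Mathematical Programming 134 (2012) 349–364.

[2] R. H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Mathematical Programming 99 (2004) 127–148.

[3] A. R. Conn and N. I. M. Gould, An exact penalty function for semi-infinite programming, Mathematical Programming 37 (1987) 19–40.

[4] M. V. Dolgopolik, Smooth exact penalty functions: a general approach, Optimization Letters 10 (2016); arXiv:1801.06567.

[5] M. V. Dolgopolik, Smooth exact penalty functions II: a reduction to standard exact penalty functions, Optimization Letters 10 (2016); arXiv:1801.07769.

[6] W. Huyer and A. Neumaier, A new exact penalty function, SIAM Journal on Optimization 13 (2003) 1141–1158.

[7] F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Mathematical Programming 158 (2016) 23–34.

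[8] Q. Lin, R. Loxton, K. L. Teo, Y. H. Wu and C. Yu, A new exact penalty method for semi-infinite programming problems, Journal of Computational and Applied Mathematics 261 (2014) 271–286.

[9] W. F. Mascarenhas, On the divergence of line search methods, Computational and Applied Mathematics 26 (2007) 129–169.

[10] W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, Mathematical Programming 112 (2008) 327–334.

[11] W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Mathematical Programming 147 (2014); arXiv:1309.7922.

[12] J. Nocedal and S. J. Wright, Numerical Optimization, 2nd ed., Springer, New York, 2006.

[13] K. L. Teo, V. Rehbock and L. S. Jennings, A new computational algorithm for functional inequality constrained optimization problems, Automatica 29 (1993) 789–792.

[14] A. Wächter and L. T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Mathematical Programming 88 (2000) 565–574.

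[15] C. Yu, K. L. Teo, L. Zhang and Y. Bai, A new exact penalty function method for continuous inequality constrained optimization problems, Journal of Industrial and Management Optimization 6 (2010) 895–910.
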